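# Beyond the oracle rate: distributed median regression for symmetric errors with a vanishing scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed quantile regression is usually judged against the oracle, the quantile regression fit to all $N$ observations. Hu et al. (2021, *Neurocomputing*) approach the oracle by exchanging subgradients of the check loss. They test their method on the heterogeneous model $y=x^\top\beta_0+(1+x_1)\zeta$ with $p$ Gaussian covariates. We show that in this model, with normal or Cauchy $\zeta$, the same subgradients allow the oracle's error to be nearly squared. The oracle has error at least of order $\sqrt{p/N}/\log(N/p)$. A descent along second differences of the subgradients has error of order at most $(p/N)\log(N/p)$ after $O(\log K)$ rounds, if each of the $K$ machines holds at least a large constant multiple of $p$ observations. For normal $\zeta$, the minimax rate is $p/N$ when the scale is known. It is exactly $(p/N)\log(N/p)$ when the scale is known only up to an arbitrarily small $C^s$ perturbation, provided $s/\kappa<p\le N^{1-\kappa}$ for a fixed $\kappa\in(0,1)$. More generally, we find the minimax rate for symmetric unimodal errors with a Lipschitz standardized density, whose unknown scale satisfies $P(\sigma\le t)\asymp t^a$ with $0<a<3/2$. The scale may depend on the covariates, which must remain sub-Gaussian and nondegenerate where it is small.

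*Keywords:* Communication-efficient; Distributed computing; Heteroscedasticity; Minimax lower bound; Quantile regression

## 1. Introduction

When $N$ observations are spread over $K$ machines, an estimator must be assembled from short messages. Averaging local quantile regression (QR) fits takes one round but restricts the number of machines [1]. The surrogate likelihood of Jordan et al. [2] relaxes such restrictions for smooth losses by exchanging gradients. Hu et al. [3] carried this idea over to the unsmoothed check loss, exchanging subgradients for a number of rounds that may grow like $\log K$. Their benchmark is the QR fit to the pooled data, which they call the oracle. They report their largest gains over averaging on heterogeneous data, simulated from

$$y=x^\top\beta_0+(1+x_1)\zeta,\qquad x\sim N_p(0,\Sigma).\tag{1}$$

The noise in (1) vanishes on the hyperplane $x_1=-1$. For normal or Cauchy $\zeta$, the conditional density at the median is proportional to $1/|1+x_1|$ and has infinite expectation. The theory of [3] therefore does not cover this example, and it is not clear that the oracle is the right benchmark for it.

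In this paper, we determine how far the benchmark can be improved. For (1) with normal or Cauchy noise, we prove that the oracle has error at least of order $\sqrt{p/N}/\log(N/p)$. Smoothing the check loss with a small bandwidth does not help. We then combine three ordinary subgradients per round and reach error of order $(p/N)\log(N/p)$, provided the local sample size is at least a large multiple of $p$. As in [3], each machine returns one $p$-vector per round, and $O(\log K)$ rounds suffice. The scale is never estimated.

The logarithm cannot be removed in general. With normal noise and a known scale, the minimax rate is $p/N$. If the scale is $1+x_1+g(x)$ for an unknown $g$ in an arbitrarily small $C^s$ ball, and $s/\kappa<p\le N^{1-\kappa}$, then no estimator improves on $(p/N)\log(N/p)$, even with all the data in one place. Model (1) is the critical case $a=1$ of a family in which a fraction of order $t^a$ of the observations have scale below $t$. Under the symmetry and design conditions of Section 4, we obtain the minimax rate for every $0<a<3/2$. Not knowing the scale costs a constant factor for $a<1$, a logarithm for $a=1$, and a power of $N/p$ for $a>1$.

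Several lines of work are related. The distributed methods of Chen et al. [4,5] and Tan et al. [6] attain the pooled rate $\sqrt{p/N}$ under bounded, smooth conditional densities. Knight [7] derived nonstandard rates for $L_1$ regression in fixed dimension. For a known univariate density with a pole or a cusp, the exponents that appear below for $a\ne1$ are classical [8]. For the common mean of univariate observations with standard deviations $i/N$, which corresponds to $a=1$, Pensia et al. [9] obtain error $N^{-1+o(1)}$, and Devroye et al. [10] reduce the loss to a logarithmic factor. Compton and Valiant [11,12] give univariate estimators that are optimal up to logarithms in much greater generality.

The closest regression results are centralized. Baby et al. [13] treat Gaussian covariates, Gaussian noise and a scale that is exactly linear in $x$. By estimating the scale, they obtain squared error $1/N+(p/N)^2$, with upper and lower bounds that match up to polylogarithmic factors. Their scale vanishes on a hyperplane through the origin, which causes the term $1/N$ and lies outside our conditions. Compton and Schramm [14] give a polynomial-time estimator for unknown per-observation variances, with a guarantee in terms of the number of low-noise observations. They also study adaptation to an unknown i.i.d. error law. Our bounds match up to constants in growing dimension, allow the scale to depend on $x$ nonparametrically, and require no moments of the noise. To our knowledge they are new even for centralized data. The ingredients of the algorithm are known: signs within a window underlie the skipped median [15] and the balance test of [11], geometric normalized steps go back at least to Goffin [16], and shrinking the window is a form of graduated non-convexity [17].

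Section 2 gives the model and Section 3 the algorithm. Section 4 states the general bounds, and Section 5 applies them to (1) and to a second example. Section 6 concludes. All proofs are in the Appendix.

## 2. Distributed quantile regression with a vanishing scale

We observe $N=nK$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, with $n$ on each machine, from the model

$$y=x^\top\beta_0+\varepsilon,\qquad \varepsilon=\sigma\zeta.\tag{2}$$

The scale $\sigma>0$ is unobserved and may depend on $x$ and on latent variables. Given $(x,\sigma)$, the noise $\zeta$ is symmetric, so $x^\top\beta_0$ is a conditional median.

Let $\rho_\tau(t)=t\{\tau-I(t\le0)\}$. Write $L_k(\beta)$ for the average of $\rho_\tau(y_i-x_i^\top\beta)$ on machine $k$, and let $T_N=K^{-1}\sum_kL_k$. The oracle is any minimizer of $T_N$. Machine 1 is the master. The subgradients $\nabla L_k$ exchanged in [3] average to

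$$\nabla T_N(\beta)=-\frac1N\sum_{i=1}^Nx_i\,\psi_\tau(y_i-x_i^\top\beta),$$

where $\psi_\tau(t)=\tau-I(t<0)$ for $t\neq0$, and $\psi_\tau(0)$ is any fixed number in $[\tau-1,\tau]$.

Suppose that $P(\sigma\le t)\asymp t^a$ for small $t$, where $0<a<3/2$. Define $m(r)$ on $(0,1]$ by Table 1, and put $m(r)=1$ for $r>1$. Up to a constant, $m(r)$ will bound $P(|\varepsilon|\le r)$. Let $J(r)=r^{2a}/m(r)$. For $N\ge p$, define $r_N,s_N\in(0,1]$ by

$$J(r_N)=p/N,\qquad m(s_N)=\sqrt{p/N}.$$

The number $r_n$ is defined in the same way, with $n$ in place of $N$.

**Table 1.** The function $m$ and the orders of the rates proved in Section 4.

| | $0<a<1$ | $a=1$ | $1<a<3/2$ |
|---|---|---|---|
| $m(r)$ | $r^a$ | $r\log(e/r)$ | $r$ |
| Lower bound $s_N$ for the oracle | $(p/N)^{1/(2a)}$ | $\sqrt{p/N}/\log(eN/p)$ | $\sqrt{p/N}$ |
| Minimax rate $r_N$ | $(p/N)^{1/a}$ | $(p/N)\log(eN/p)$ | $(p/N)^{1/(2a-1)}$ |
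| Minimax rate if $\sigma$ is observed | $(p/N)^{1/a}$ | $p/N$ | $(p/N)^{1/a}$ |

Put $\alpha=\min(a,1)$. For $0<r\le\lambda r\le1$, direct calculation gives

$$\tfrac12\lambda^{\alpha/2}\le\frac{m(\lambda r)}{m(r)}\le\lambda,\qquad \lambda^\alpha\le\frac{J(\lambda r)}{J(r)}\le\lambda^2,\qquad r^2\le J(r)\le m(r).\tag{3}$$

By concavity, $m(\lambda r)\le\lambda m(r)$ holds for all $r>0$ and $\lambda\ge1$.

## 3. Algorithm

Fix a unit vector $v$ and form the second difference

$$D_N(\beta,h)=2\nabla T_N(\beta)-\nabla T_N(\beta+hv)-\nabla T_N(\beta-hv).$$

With residuals $e_i=y_i-x_i^\top\beta$, and apart from ties,

$$D_N(\beta,h)=-\frac1N\sum_{i=1}^Nx_i\,\mathrm{sign}(e_i)\,I\big(|e_i|<h|v^\top x_i|\big).$$

The level $\tau$ cancels, and so does every observation with a large residual. Suppose that $h$ and $\|\beta-\beta_0\|$ are both of order $r$. The observations with $\sigma\lesssim r$ then contribute a signal of order $r^a$. The sampling noise has order $\sqrt{p\,m(r)/N}$, whereas that of a single subgradient has order $\sqrt{p/N}$. Signal and noise meet at $r=r_N$. Algorithm 1 follows the signal while shrinking the window.

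**Algorithm 1.** Second-difference descent.

*Input:* a starting point $\beta^0$, radii $t_0$ and $t_{\min}$, and constants $\Lambda>0$ and $\eta\in(0,1)$.

For $b=0,1,\ldots$, while $t_b>t_{\min}$:

1. The master broadcasts $\beta^b$ and $h=\Lambda t_b$.
2. Machine $k$ returns $2\nabla L_k(\beta^b)-\nabla L_k(\beta^b+hv)-\nabla L_k(\beta^b-hv)$.
3. The master averages the replies to obtain $D=D_N(\beta^b,h)$. With the convention $0/0=0$, it sets
$$\beta^{b+1}=\beta^b-\eta\,t_b\,D/\|D\|,\qquad t_{b+1}=(1-\eta^2)t_b.$$

*Output:* the last iterate.

A round costs each machine $O(np)$ operations. The master can handle the large radii without communication, which gives the full procedure.

**Algorithm 2.** Distributed estimation.

*Input:* constants $\Lambda$, $\eta$ and $C_\star$.

1. The master computes the median regression fit to its own data.
2. From this fit, it runs Algorithm 1 on its own data alone, with $t_0=1$ and $t_{\min}=r_n$.
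3. From the result, all machines run Algorithm 1 with $t_0=C_\star r_n$ and $t_{\min}=r_N$.

*Output:* the last iterate $\widetilde\beta$.

## 4. Theoretical properties

We use the following conditions, in which $a\in(0,3/2)$ and $A\ge1$ are constants and $u$ ranges over all unit vectors.

**C1** Given $(x,\sigma)$, the noise $\zeta$ has an even density that is nonincreasing on $[0,\infty)$, bounded by $A$ and $A$-Lipschitz. Moreover, $P(|\zeta|\le1\mid x,\sigma)\ge1/2$.

**C2** $E\big[\exp\{(u^\top x)^2/A^2\}\,I(\sigma\le t)\big]\le A\min(t,1)^a$ for all $t>0$.

**C3** $P\big(\sigma\le t,\ |u^\top x|\ge1/A,\ |v^\top x|\ge1/A\big)\ge t^a/A$ for all $0<t\le1$.

Condition C1 allows the shape of the noise to vary with $x$. Conditions C2 and C3 say that $P(\sigma\le t)\asymp t^a$, and that $x$ is sub-Gaussian and nondegenerate given $\sigma\le t$. Let $\mathcal P$ be the class of models (2) satisfying C1–C3, with $\beta_0\in\mathbb R^p$ arbitrary.

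Constants $c,C>0$ depend only on $a$ and $A$ unless we say otherwise. A subscript $\delta$ indicates further dependence on a failure probability $\delta\in(0,1)$. No constant depends on $n$, $K$ or $p$.

**Theorem 1.** *Assume C1–C3. Let $\Lambda=2A^3$ and $0<\eta\le\eta_0$, where $\eta_0>0$ depends only on $A$. There are constants $C_0,C_0'$, depending only on $(a,A,\eta,\delta)$, with the following properties.*

*(i) Let $N\ge p$. With probability at least $1-\delta$, the iterates of Algorithm 1 satisfy*

$$\|\beta^b-\beta_0\|\le(1-\eta^2)^b\,t_0+C_0\,r_N,$$

*simultaneously for all $b$ and all starting values with $\|\beta^0-\beta_0\|\le t_0\le1$.*

*(ii) Let $n\ge C_0'p$ and $C_\star=1+C_0$. Algorithm 2 uses at most $C_0'\log(2K)$ rounds of communication, and $\|\widetilde\beta-\beta_0\|\le C_\star r_N$ with probability at least $1-3\delta$.*

The next theorem shows that this rate is optimal. Its lower bounds apply to all functions of the pooled data, and hence to every distributed protocol.

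**Theorem 2.** *(i) If $A\ge4$ and $N\ge p$, then*

$$\inf_{\widehat\beta}\ \sup_{P\in\mathcal P}\ P\big(\|\widehat\beta-\beta_0\|\ge c\,r_N\big)\ge\tfrac12 .$$

*(ii) Suppose that C1–C3 hold, that the $\sigma_i$ are observed, and that $N\ge C_\delta p$. Put $t=(C_\delta p/N)^{1/a}$. With probability at least $1-\delta$, median regression on the observations with $\sigma_i\le t$ has error at most $t$. Conversely, fix any law of $(x,\sigma)$ satisfying C2, and let $\zeta\sim N(0,1)$ be independent of $(x,\sigma)$. Then every estimator, for some $\beta_0$, has error at least $c(p/N)^{1/a}$ with probability at least $1/2$.*

To cover the oracle together with its smoothed versions, consider the convex losses

$$\rho(t)=\int\{\rho_\tau(t-z)-\rho_\tau(-z)\}\,\mu(dz),\tag{4}$$

where $\tau\in(0,1)$ and $\mu$ is a nonrandom probability measure, which may depend on $N$ and $p$. A point mass at zero gives the check loss. A kernel density gives the convolution-smoothed loss of [6], up to an additive constant.

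**Theorem 3.** *Assume C1–C3. There is a constant $c_0>0$ such that the following holds whenever $\mu([-c_0,c_0])\ge1/2$ and $N\ge C_\delta p$. With probability at least $1-\delta$, every minimizer $\widehat\beta$ of $\sum_{i=1}^N\rho(y_i-x_i^\top\beta)$ satisfies $\|\widehat\beta-\beta_0\|\ge c_\delta s_N$.*

**Remark 1.** Theorem 3 holds in each model of $\mathcal P$, and not only in the worst one. By Table 1, $r_N/s_N$ tends to zero polynomially in $N/p$ for every $0<a<3/2$.

**Remark 2.** The update in Algorithm 1 does not involve $a$, and Theorem 1(i) shows that extra rounds do not harm the rate. If $a$ is unknown, one may skip step 2 of Algorithm 2 and take $t_0=1$. The rate $r_N$ is then reached after $O(\log(eN/p))$ rounds.

**Remark 3.** For any data, the iterates move a total distance of at most $t_0/\eta$. If Algorithm 1 starts from an estimator with error $O_P(\sqrt{p/N})$ and uses $t_0\asymp\sqrt{p/N}$, it keeps that rate even when C1–C3 fail.

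## 5. Examples

### 5.1. The heterogeneous Gaussian design

Let $x\sim N_p(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/3,3]$. This includes the choice $\Sigma_{jl}=0.5^{|j-l|}$ of [3]. For an integer $s\ge1$ and $0<\gamma\le1/10$, let $\mathcal G(s,\gamma)$ consist of the smooth functions on $\mathbb R^p$ whose directional derivatives of orders $0,\ldots,s$ are bounded by $\gamma$ in absolute value. Consider

$$y=x^\top\beta_0+\{1+x_1+g(x)\}\zeta,\qquad g\in\mathcal G(s,\gamma),\tag{5}$$

with $\zeta$ independent of $x$. Model (1) is the case $g=0$.

**Proposition 1.** *If $\zeta$ is standard normal or standard Cauchy, then (5) satisfies C1–C3 with $a=1$, an absolute constant $A$, and any unit vector $v$.*

In (1), Algorithm 2 therefore has error of order at most $(p/N)\log(N/p)$, while the oracle has error at least of order $\sqrt{p/N}/\log(N/p)$. If $K\log^4N=o(n/p)$, then $r_n=o(s_N)$. In that case the master alone, without any communication, has a smaller order of error than the oracle.

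Theorem 2(ii) gives the rate $p/N$ when $g$ is known. The next result shows that a small, smooth uncertainty about the scale is enough to force the logarithm.

**Theorem 4.** *Fix $s$ and $\gamma$ as above, fix $\kappa\in(0,1)$, and let $\zeta\sim N(0,1)$ in (5). There are constants $c,N_0>0$, depending only on $(s,\gamma,\kappa)$, such that for $N\ge N_0$ and $s/\kappa<p\le N^{1-\kappa}$,*

$$\inf_{\widehat\beta}\ \sup_{\beta_0\in\mathbb R^p,\ g\in\mathcal G(s,\gamma)}P\Big(\|\widehat\beta-\beta_0\|\ge c\,\frac pN\log\frac Np\Big)\ge\frac12 .$$

### 5.2. A design with bounded error density

The improvement does not require an unbounded density. Let $x\sim N_p(0,I)$, $\sigma$ and $\zeta\sim N(0,1)$ be independent, with $P(\sigma\le t)=t^a$ on $[0,1]$. Conditions C1–C3 hold with $A=4$. Writing $\phi$ for the standard normal density, the error density is

$$f_a(z)=\int_0^1a\,s^{a-2}\phi(z/s)\,ds.\tag{6}$$

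For $1<a<3/2$ it is bounded, continuous and positive. With $p$ fixed and $\tau=1/2$, the regularity conditions of [3] hold, and the oracle converges at the rate $N^{-1/2}$. Algorithm 2 attains $N^{-1/(2a-1)}$. Thus every exponent in $(1/2,1)$ is attained from check-loss subgradients in some model covered by [3].

## 6. Conclusions

Under C1–C3, the subgradients of the check loss determine $\beta_0$ much more precisely than the minimizer of that loss does. Their second differences attain the centralized minimax rate in $O(\log K)$ rounds. On the heterogeneous design of [3] with normal noise, the best possible error is of order $p/N$ for a known scale. In the dimension range of Theorem 4, it is of order $(p/N)\log(N/p)$ for a scale known up to a smooth perturbation.

Symmetry is essential to our upper bound, so the chi-squared errors simulated in [3] are not covered. The target is the median coefficient, and we make no claim about other conditional quantiles. We have not optimized the constants, studied the method numerically, or shown that $\log K$ rounds are necessary.

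## Appendix A. Proofs

We use three published results.

**(F1) Maximal inequality** ([18, Theorem 2.6.7] and [19, Corollary 5.1]). Let $\mathcal F$ be a suitably measurable VC-subgraph class of dimension at most $V\ge1$, with envelope $F\le U$. Let $\varsigma>0$ satisfy $\sup_{\mathcal F}Pf^2\le\varsigma^2\le PF^2$, and put $H_0=\log(e\|F\|_{L^2(P)}/\varsigma)$. Then, with an absolute constant $C$,

$$E\sup_{f\in\mathcal F}|(P_N-P)f|\le C\big\{\varsigma\sqrt{VH_0/N}+UVH_0/N\big\}.$$

Our classes have jointly Borel, finite-dimensional parametrizations, so measurability causes no difficulty.

**(F2) Kleitman's inequality** [20]. Suppose that $M$ vectors in $\mathbb R^p$ have norm at least $\varrho$. Their sum with independent uniform signs lies in any given open ball of radius $\varrho$ with probability at most $2^{-M}\binom{M}{\lfloor M/2\rfloor}\le M^{-1/2}$.

**(F3) Fano's inequality** [21, Section 2.7]. Suppose that $\mathrm{KL}(P_\beta\|Q)\le p/2$ for some law $Q$ and all $\|\beta\|\le r$. Then every estimator satisfies $\sup_{\|\beta\|\le r}P_\beta(\|\widehat\beta-\beta\|\ge r/32)\ge1/2$. Indeed, the ball contains $16^p$ points that are $r/16$-separated, and $(p/2+\log2)/(p\log16)<1/2$.

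### A.1. Preliminary lemmas

Assume C1–C3 throughout this subsection, and write $\mathcal E_u=\exp\{(u^\top x)^2/A^2\}$.

**Lemma 1.** *For $\|u\|\le1$, $t>0$ and $z\in\mathbb R$:*

*(a) $E[\mathcal E_u\,I(|\varepsilon-z|\le t)]\le Cm(t)$;*

*(b) $E[\mathcal E_u\min(1,t^2/\sigma^2)]\le4At^a$;*

*(c) $E[\mathcal E_u\log(1+t^2/\sigma^2)]\le Ct^a$.*

*Proof.* Let $\varphi$ be nonincreasing and locally absolutely continuous on $(0,\infty)$, with $\varphi(\infty)=0$. Then $\varphi(\sigma)=\int I(\sigma\le s)|\varphi'(s)|\,ds$, so C2 gives

$$E[\mathcal E_u\varphi(\sigma)]\le A\int_0^\infty\min(s,1)^a|\varphi'(s)|\,ds.$$

For (a), C1 gives $P(|\varepsilon-z|\le t\mid x,\sigma)\le2A\min(1,t/\sigma)$. With $\varphi(s)=\min(1,t/s)$, the integral is $t\int_t^\infty\min(s,1)^as^{-2}ds\le Cm(t)$. For (b), the integral is at most $2t^2\int_t^\infty s^{a-3}ds\le4t^a$. For (c), it is at most $2t^a\int_0^\infty s^{a-1}(1+s^2)^{-1}ds$. ∎

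For $z\in\mathbb R$, define

$$G_N^z(\Delta)=\frac1N\sum_{i=1}^Nx_i\{I(\varepsilon_i-z\le x_i^\top\Delta)-I(\varepsilon_i-z\le0)\},\qquad G^z=EG_N^z.$$

The exact rate depends on the following bound having no extra logarithmic factor.

**Lemma 2.** *If $Nm(r)\ge p$, then for every $z$,*

$$\sup_{\|\Delta\|\le r}\|G^z(\Delta)\|\le Cm(r),\qquad E\sup_{\|\Delta\|\le r}\|G_N^z(\Delta)-G^z(\Delta)\|\le C\sqrt{p\,m(r)/N}.$$

*The same bounds hold with strict inequalities in the indicators.*

*Proof.* The argument is identical in the two cases. Write $m=m(r)$ and $R=|\varepsilon-z|/r$. For $u,w$ in the unit ball, put

$$f=(u^\top x)\{I(\varepsilon-z\le r\,w^\top x)-I(\varepsilon-z\le0)\},$$

$$H=\max(|u^\top x|,|w^\top x|),\qquad Y=\max(|u^\top x|,R).$$

We must bound $\sup|Pf|$ and $E\sup|(P_N-P)f|$. Wherever $f\ne0$, we have $R\le|w^\top x|$ and hence $|f|\le Y\le H$. Lemma 1(a) gives

$$E[\mathcal E_u\,I(R\le\lambda)]\le C\lambda m\qquad(\lambda\ge1).\tag{7}$$

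*Step 1: bounded pieces.* Let $f_0=fI(Y\le1)$ and $f_j=fI(2^{j-1}<Y\le2^j)$ for $j\ge1$. By (7), $P(f_0\neq0)\le Cm$, and for $j\ge1$,

$$P(f_j\ne0)\le P(H>2^{j-1},\,R\le2^j)\le C2^jm\exp(-4^{j-1}/A^2)\le C16^{-j}m.$$

Thus $P|f_j|\le C8^{-j}m$, and summing over $j$ proves the first claim. Also, $Pf_j^2\le\varsigma_j^2$ with $\varsigma_j=C2^{-j}\sqrt m$.

The subgraph of $f_j$ is a fixed Boolean combination of a bounded number of half-spaces in $\mathbb R^{p+2}$. The class $\{f_j\}$ therefore has VC dimension at most $Cp$. It has the envelope $2^jI(R\le2^j)+\varsigma_j\le C2^j$, whose $L^2$ norm lies between $\varsigma_j$ and $C4^j\varsigma_j$. By (F1),

$$E\sup|(P_N-P)f_j|\le C\big\{2^{-j}\sqrt{(j+1)pm/N}+2^j(j+1)p/N\big\}.$$

Let $L\ge1$ be the power of two with $(Nm/p)^{1/4}\le L<2(Nm/p)^{1/4}$. The sum of these bounds over $2^j\le L$ is at most $C\{\sqrt{pm/N}+L^2p/N\}\le C\sqrt{pm/N}$.

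*Step 2: the remainder.* Put $R_L=\max(R,L)$ and $\varphi_u=(|u^\top x|-R_L/2)_+^2$. If $f\ne0$ and $Y>L$, then $H\ge R_L\ge1$, so $|f|\le H^2\le4(H-R_L/2)^2$. Hence

$$|f|\,I(Y>L)\le4(\varphi_u+\varphi_w).$$

Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^p$ points. The unit ball lies in the convex hull of $2\mathcal N$, and $\varphi_u$ is convex in $u$. Therefore $\sup_{\|u\|\le1}P_N\varphi_u\le\max_{u\in\mathcal N}P_N\varphi_{2u}$.

Since $\varphi_{2u}\le4(u^\top x)^2I(|u^\top x|>R_L/4)$, we have

$$\exp\{\varphi_{2u}/(8A^2)\}-1\le\mathcal E_u\exp\{-R_L^2/(32A^2)\}.$$

Split according to $2^kL\le R_L<2^{k+1}L$, $k\ge0$, and apply (7). The right side then has expectation at most $CmL^{-4}\le Cp/N$. By Jensen's inequality and independence,

$$E\max_{u\in\mathcal N}NP_N\varphi_{2u}\le8A^2\log\{5^p(1+Cp/N)^N\}\le Cp.$$

Thus $E\sup P_N\{|f|I(Y>L)\}\le Cp/N$, and the same bound follows with $P$ in place of $P_N$. Since $p/N\le\sqrt{pm/N}$, the proof is complete. ∎

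The increment $\nabla T_N(\beta_0+\Delta)-\nabla T_N(\beta_0)$ is a fixed convex combination of the weak and strict versions of $G_N^0(\Delta)$. Define

$$Z(r)=\sup_{\|\Delta\|\le r}\|\nabla T_N(\beta_0+\Delta)-\nabla T_N(\beta_0)-G^0(\Delta)\|.$$

Lemma 2 gives

$$EZ(r)\le C\sqrt{p\,m(r)/N}\qquad\text{if }Nm(r)\ge p.\tag{8}$$

From now on, $F$ is the conditional distribution function of $\varepsilon$ given $(x,\sigma)$. By C1, $F(t)\ge3/4$ for $t\ge\sigma$.

**Lemma 3.** *With probability at least $1-C\sqrt{p/N}$, every median regression fit to $N$ observations lies within distance $1$ of $\beta_0$.*

*Proof.* Take $\tau=1/2$. We may assume that $N\ge p$. For a unit vector $u$, C1 and C3 with $t=1/A$ give

$$u^\top G^0(u)=E[(u^\top x)\{F(u^\top x)-1/2\}]\ge A^{-a-2}/4.$$

The vector $\nabla T_N(\beta_0)$ is an average of independent centered vectors, so $E\|\nabla T_N(\beta_0)\|\le C\sqrt{p/N}$. By (8) and Markov's inequality, with the stated probability, $u^\top\nabla T_N(\beta_0+u)>0$ for every unit $u$. The subgradient inequality then gives $T_N(\beta_0+\lambda u)>T_N(\beta_0+u)$ for all $\lambda>1$. ∎

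### A.2. Proof of Theorem 1

*Step 1: the expected direction.* Define

$$\Psi(t,h)=2F(t)-F(t+h)-F(t-h)=\int_0^h\{F'(t-s)-F'(t+s)\}\,ds.$$

By C1, $\Psi$ is odd in $t$, is nonnegative for $t\ge0$, and satisfies $|\Psi|\le\min(1,Ah^2/\sigma^2)$. If $t\ge\sigma$ and $h\ge2t$, then

$$\Psi(t,h)\ge2F(t)-1-F(-t)=3F(t)-2\ge1/4.$$

Let $r/2\le\|\Delta\|\le r\le1$ and $u=\Delta/\|\Delta\|$, and put

$$M=ED_N(\beta_0+\Delta,\Lambda r)=E\big[x\,\Psi(x^\top\Delta,\Lambda r|v^\top x|)\big].$$

Consider the event

$$\sigma\le r/(2A),\qquad 1/A\le|u^\top x|\le A^2,\qquad|v^\top x|\ge1/A.$$

By C3, C2 and the inequality $Ae^{-A^2}\le1/(2A)$, it has probability at least $\{r/(2A)\}^a/(2A)$. On this event, $|x^\top\Delta|\ge\sigma$ and $\Lambda r|v^\top x|\ge2|x^\top\Delta|$, so $(u^\top x)\Psi\ge1/(4A)$. Elsewhere $(u^\top x)\Psi\ge0$. This bounds $u^\top M$ from below.

For any unit vector $w$, we also have $|w^\top x|\,|\Psi|\le C(\mathcal E_w+\mathcal E_v)\min(1,r^2/\sigma^2)$, with $C$ depending only on $A$. Together with Lemma 1(b), this gives

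$$u^\top M\ge c_1r^a,\qquad\|M\|\le C_1r^a,\tag{9}$$

where $0<c_1\le C_1$ depend only on $A$. Set $\eta_0=c_1/(9C_1)\le1/9$.

*Step 2: the sampling error.* Let $r_*=\Gamma r_N$ with $\Gamma\ge1$, and let $\varrho_j=2^jr_*$. Let $\Omega$ be the event that

$$8Z\big(2(1+\Lambda)\varrho_j\big)\le c_1\varrho_j^a\quad\text{for all }j\ge0\text{ with }\varrho_j\le1.$$

For these $j$, (3) gives $m(\varrho_j)\ge J(\varrho_j)\ge p/N$. By (8), (3) and Markov's inequality,

$$P(\Omega^c)\le C\sum_j\frac{\sqrt{p\,m(\varrho_j)/N}}{\varrho_j^a}=C\sum_j\sqrt{\frac{J(r_N)}{J(\varrho_j)}}\le C\Gamma^{-\alpha/2}.$$

Choose $\Gamma$ so that this is at most $\delta$.

On $\Omega$, let $r\in[r_*,1]$ and $r/2\le\|\Delta\|\le r$, and write $D=D_N(\beta_0+\Delta,\Lambda r)$. The coefficients $2,-1,-1$ sum to zero, so $\|D-M\|\le4Z((1+\Lambda)r)\le c_1r^a/2$. By (9), $D\neq0$ and

$$u^\top D/\|D\|\ge c_1/(3C_1)\ge3\eta.\tag{10}$$

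*Step 3: the iteration.* Work on $\Omega$, and put $\Delta_b=\beta^b-\beta_0$. Suppose that $\|\Delta_b\|\le t_b$ and $t_b\ge r_*$. If $\|\Delta_b\|<t_b/2$, then $\|\Delta_{b+1}\|\le(1/2+\eta)t_b\le t_{b+1}$. Otherwise (10) gives

$$\|\Delta_{b+1}\|^2\le\|\Delta_b\|^2-6\eta^2t_b\|\Delta_b\|+\eta^2t_b^2\le(1-2\eta^2)t_b^2\le t_{b+1}^2.$$

By induction, $\|\Delta_b\|\le t_b$ up to and including the first index with $t_b<r_*$. The steps from that index onward have total length at most $r_*/\eta$. This proves (i) with $C_0=(1+1/\eta)\Gamma$.

For (ii), apply Lemma 3 and part (i) to the master's sample, and then part (i) to the full sample. No independence between the stages is needed, because (i) is uniform in the starting value. The requirement $C_\star r_n\le1$ holds once $n/p$ is large enough. By (3), $r_n/r_N\le K^{1/\alpha}$, so the last stage uses at most $\lceil\eta^{-2}\log(C_\star K^{1/\alpha})\rceil$ rounds. ∎

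### A.3. Proof of Theorem 2

The formula for the divergence between normal laws and the inequality $z/(1+z)\le\log(1+z)$ give

$$\mathrm{KL}\big(N(t,\sigma^2)\,\|\,N(0,\sigma^2+r^2)\big)\le\tfrac12\Big(1+\frac{t^2}{r^2}\Big)\log\Big(1+\frac{r^2}{\sigma^2}\Big).\tag{11}$$

We need a counterpart for an unobserved scale.

**Lemma 4.** *Let $1\le a<3/2$, and let $f=f_a$ be the density (6). For $t\in\mathbb R$ and $0<r\le1$,*

$$\mathrm{KL}\big(f(\cdot-t)\,\|\,f\big)\le C(1+t^2/r^2)J(r).$$

*Proof.* By symmetry and (3), it suffices to prove the bound $CJ(t)$ for $0<t\le1/10$ and the bound $Ct^2$ for $t>1/10$. Put $\ell(z)=m(z)/z$, so that $J(t)=t^{2a-1}/\ell(t)$.

Restricting the integral (6) to $s\ge|z|/2$ and to $s\ge\sqrt3/2$ gives, respectively,

$$f(z)\ge c\,\ell(|z|)\quad(0<|z|\le1),\qquad f(z)\ge ce^{-2z^2/3}\quad(z\in\mathbb R).$$

From $|f'(z)|=a|z|\int_0^1s^{a-4}\phi(z/s)\,ds$ we obtain

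$$|f'(z)|\le C|z|^{a-2}\quad(z\ne0),\qquad|f'(z)|\le C|z|e^{-z^2/2}\quad(|z|\ge0.9).$$

For $0<t\le1/10$, bound the divergence by $\int\{f(z-t)-f(z)\}^2/f(z)\,dz$ and split the integral into three parts.

- On $|z|>1$, the mean value theorem bounds the integrand by $Ct^2z^2\exp\{-(0.81-2/3)z^2\}$. This part is at most $Ct^2\le CJ(t)$.
- On $2t<|z|\le1$, the integrand is at most $Ct^2|z|^{2a-4}/\ell(|z|)$, and $1/\ell(|z|)\le\{1+\log(|z|/t)\}/\ell(t)$. Since $2a-4<-1$, this part is at most $CJ(t)$.
- On $|z|\le2t$, the denominator is at least $c\,\ell(t)$. For $0<|z'|\le3t$, integrating $f'$ gives $0\le f(z')-f(3t)\le Ct^{a-1}\log(3t/|z'|)$. Applying this at $z'=z$ and $z'=z-t$ shows that the numerator integrates to at most $Ct^{2a-1}$. This part is also at most $CJ(t)$.

Finally, $f\in L^2$, since it has at most a logarithmic singularity, and $f$ has a finite second moment. For $t>1/10$, the divergence equals

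$$\int f\log f-\int f(z)\log f(z+t)\,dz\le\int f^2+C(1+t^2)\le Ct^2.\qquad∎$$

*Proof of part (ii).* For the lower bound, let $Q$ keep the law of $(x_i,\sigma_i)$ and draw $y_i$ from $N(0,\sigma_i^2+r^2)$, independently over $i$. For $\|\beta\|\le r$, (11) and Lemma 1(c), which uses only C2, give $\mathrm{KL}(P_\beta\|Q)\le CNr^a$. Apply (F3) with $r$ a small multiple of $(p/N)^{1/a}$.

For the upper bound, note that $t^a/A\le P(\sigma\le t)\le At^a$. Conditionally on $\sigma\le t$, the triple $(x,\sigma/t,\zeta)$ therefore satisfies C1–C3 with $A^2$ in place of $A$. By Chebyshev's inequality, at least $C_\delta p/(2A)$ observations are retained, with probability at least $1-4A/C_\delta$. Condition on the retained indices and apply Lemma 3 to the responses $y_i/t$. The claim follows when $C_\delta$ is large enough.

*Proof of part (i).* Use the model of Section 5.2. For $a<1$, the lower bound just proved applies. For $a\ge1$, take $Q=P_0$. Lemma 4 gives $\mathrm{KL}(P_\beta\|Q)\le CNJ(r)$ for $\|\beta\|\le r$. If $r=\theta r_N$ with $\theta\le1$, this is at most $C\theta p$ by (3). Choose $\theta$ small and apply (F3). ∎

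### A.4. Proof of Theorem 3

Let $T(\beta)=N^{-1}\sum_i\rho(y_i-x_i^\top\beta)$. By (4), a subgradient of $T$ is

$$U(\beta)=\frac1N\sum_{i=1}^Nx_i\big\{\mu\big([y_i-x_i^\top\beta,\infty)\big)-\tau\big\}.$$

*Step 1: $U(\beta_0)$ is large.* Condition on all the pairs $(x_i,|\varepsilon_i|)$. By symmetry, $NU(\beta_0)=d_0+\sum_i\omega_id_i$, where $d_0$ is fixed, the $\omega_i$ are independent uniform signs, and

$$d_i=\tfrac12x_i\,\mu\big([-|\varepsilon_i|,|\varepsilon_i|)\big).$$

In particular, $\|d_i\|\ge\tfrac14\|x_i\|I(|\varepsilon_i|>c_0)$.

Condition C3 gives $E\|x\|^2\ge p/A^3$, and Lemma 1(a) gives $E[\|x\|^2I(|\varepsilon|\le c_0)]\le Cp\,m(c_0)$. Choose $c_0$ so that the latter bound is at most $p/(2A^3)$. Then $E\|d_i\|^2\ge cp$, while $E\|d_i\|^4\le Cp^2$ by C2.

Divide the sample into $M$ nearly equal blocks, and let $V_l$ be the sum of $\omega_id_i$ over block $l$. When $N/M$ is large, Chebyshev's inequality shows that the sum of $\|d_i\|^2$ over a block exceeds $cNp/M$ with probability at least $0.9$. Averaging over the signs alone, $E\|V_l\|^4\le3(E\|V_l\|^2)^2$. The Paley–Zygmund inequality then gives $\|V_l\|^2\ge0.05\,E\|V_l\|^2$ with conditional probability at least $0.3$. Hence the independent events $\|V_l\|\ge\varrho:=c\sqrt{Np/M}$ each have probability at least $1/4$. At least $M/8$ of them occur, except with probability $C/M$.

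Multiplying the $V_l$ by fresh independent signs does not change their joint law with $d_0$. Applying (F2) to the signs of the large blocks gives $P(\|NU(\beta_0)\|<\varrho)\le CM^{-1/2}$. Choosing $M=M(\delta)$, we obtain $c_2=c_2(\delta)>0$ such that

$$P\big(\|U(\beta_0)\|\ge c_2\sqrt{p/N}\big)\ge1-\delta/2.$$

*Step 2: $U$ changes little near $\beta_0$.* For $\theta\in(0,1)$, define $r$ by $m(r)=\theta\sqrt{p/N}$. By (3), $r\ge(\theta/2)^{2/\alpha}s_N$. If $N\ge p/\theta^2$, then $Nm(r)\ge p$. Since $U(\beta_0+\Delta)-U(\beta_0)=\int G_N^z(\Delta)\,\mu(dz)$, Lemma 2 yields

$$E\sup_{\|\Delta\|\le r}\|U(\beta_0+\Delta)-U(\beta_0)\|\le Cm(r)=C\theta\sqrt{p/N}.$$

For a small $\theta=\theta(\delta)$, the supremum is less than $c_2\sqrt{p/N}$ with probability at least $1-\delta/2$.

On the intersection of the two events, $u=U(\beta_0)/\|U(\beta_0)\|$ satisfies $u^\top U(\beta)>0$ whenever $\|\beta-\beta_0\|\le r$. For $\beta$ in the interior of this ball and small $t>0$,

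$$T(\beta)\ge T(\beta-tu)+t\,u^\top U(\beta-tu)>T(\beta-tu).$$

No such $\beta$ is a minimizer. ∎

### A.5. Proof of Proposition 1

Put $S=1+x_1+g(x)$ and $\sigma=|S|$, and absorb the sign of $S$ into $\zeta$. Both noise laws satisfy C1.

Write $x=(x_1,x')$ and $u=(u_1,u')$. Given $x'$, the variable $x_1$ is normal with variance in $[1/3,3]$. Its conditional mean $\bar x_1$ is a centered normal variable with variance at most $3$. Since $\partial S/\partial x_1\in[0.9,1.1]$, the set $I_t(x')=\{x_1:|S|\le t\}$ is an interval with length between $t$ and $3t$.

For $t\le1$, this interval lies in $[-3,3]$. Hence, for $A\ge4$,

$$E[\mathcal E_u\,I(\sigma\le t)]\le Ct\,E\exp\big[\{18+2(u'^\top x')^2\}/A^2\big]\le Ct,$$

with an absolute constant $C$. For $t>1$, drop the indicator. This proves C2 for a large absolute $A$.

For C3 it suffices to treat $t\le1/10$, in which case $I_t(x')\subset[-1.2,-0.8]$. For a small $\theta>0$, call $x'$ *bad for $u$* if $|u^\top x|<\theta$ for some $x_1\in[-1.2,-0.8]$. Then $u'^\top x'$ lies within $\theta$ of the segment joining $0.8u_1$ and $1.2u_1$.

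If $\|u'\|\le\sqrt\theta$, Chebyshev's inequality bounds the probability of this event by $C\theta$. Otherwise the probability is at most

$$\sup_{z>0}\tfrac12z\phi(z)+C\sqrt\theta<\tfrac18+C\sqrt\theta.$$

Fix $\theta$ so that both bounds are at most $1/6$. With probability at least $1/3$, the vector $x'$ is bad for neither $u$ nor $v$, and $|\bar x_1|\le3$. For such $x'$, we have $P(x_1\in I_t(x')\mid x')\ge ct$. This proves C3 after enlarging $A$. ∎

### A.6. Proof of Theorem 4

Here constants depend only on $(s,\gamma,\kappa)$, and $N$ is large. We perturb the zero set of the scale at random, so that the most precise observations cannot be identified from their covariates.

*Step 1: the prior.* Let $k=\lfloor s/\kappa\rfloor+1$, so that $2\le k\le p$ and $s/k<\kappa$. Choose $\nu>0$ with $(s+2)\nu+s(1+\nu)/k<\kappa$. Put

$$d=N^{-(1+\nu)/k},\qquad h=\frac pNN^{2\nu},\qquad\lambda=\frac pNN^{\nu},\qquad r=c_3\frac pN\log N,$$

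where $c_3\in(0,1]$ is chosen at the end.

Write $z=(x_2,\ldots,x_k)$, and partition $\mathbb R^{k-1}$ into a grid of cubes $Q_j$ of side $d$. Choose smooth functions $\omega_j$ with values in $[0,1]$, supported in the interior of $Q_j$ and equal to $1$ on the concentric cube of side $(1-N^{-\nu})d$. We may take their derivatives of order $l\le s$ to be bounded by $C(N^\nu/d)^l$. Let $\chi$ be a fixed smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. With $\theta_j$ independent and uniform on $[-1,1]$, define

$$g_\theta(x)=h\,\chi\Big(\frac{1+x_1}{d}\Big)\sum_j\theta_j\omega_j(z),\qquad S=1+x_1+g_\theta(x).$$

The function $g_\theta$ depends on only $k$ coordinates. Its derivatives up to order $s$ are bounded by $Ch(N^\nu/d)^s$, which tends to zero by the choice of $\nu$. Hence $g_\theta\in\mathcal G(s,\gamma)$ for every $\theta$, and $h\le d/2$. The coefficient $\theta_j$ affects $S$ only in the box $B_j=\{x:|1+x_1|\le d,\ z\in Q_j\}$, and $P(x\in B_j)\le Cd^k$.

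*Step 2: side information.* Call an observation with $z\in Q_j$ *eligible* if $\omega_j(z)=1$, $|1+x_1|\le h-\lambda$, and no other observation lies in $B_j$. For an eligible observation, $S=1+x_1+h\theta_j$. Given the design, this variable is uniform on an interval containing $[-\lambda,\lambda]$, and it is independent of the values of $S$ at all other observations. Call an observation *hidden* if it is eligible and $|S|\le\lambda$.

Reveal the design, the set of hidden observations, and $S_i$ for every observation that is not hidden. The law of this information does not depend on the regression coefficient. Given it, the hidden $S_i$ are independent and uniform on $[-\lambda,\lambda]$. The errors are thus conditionally independent. A hidden error has density $\lambda^{-1}f_1(\cdot/\lambda)$, with $f_1$ as in (6), and any other error has law $N(0,S_i^2)$.

Let $P_\beta$ be the joint law of the responses and the revealed information, averaged over $\theta$. Let $Q$ have the same law for the revealed information. Under $Q$, draw the hidden responses from $\lambda^{-1}f_1(\cdot/\lambda)$ and the others from $N(0,S_i^2+r^2)$, independently.

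For $\|\beta\|\le r$, put $W=1+(x^\top\beta)^2/r^2$. Apply (11), and apply Lemma 4 with $a=1$ and radius $r/\lambda\le1$. By exchangeability,

$$\mathrm{KL}(P_\beta\|Q)\le CN\,E\Big[W\Big\{J(r/\lambda)\,I(\text{hidden})+\log\Big(1+\frac{r^2}{S^2}\Big)I(\text{not hidden})\Big\}\Big],\tag{12}$$

where the expectation refers to the first observation.

*Step 3: bounding the divergence.* Let $Q_j$ be the cube containing $z$ for that observation. Let $\mathcal B$ be the event that $\omega_j(z)<1$, or $|\theta_j|>1-2\lambda/h$, or another observation lies in $B_j$. Each coordinate of $z$ has a bounded unimodal density, so the first alternative has probability at most $CN^{-\nu}$. Therefore

$$P(\mathcal B)\le C(N^{-\nu}+\lambda/h+Nd^k)\le CN^{-\nu}.$$

Outside $\mathcal B$, the inequality $|S|\le\lambda$ implies $|1+x_1|\le\lambda+h|\theta_j|\le h-\lambda$, so the observation is hidden. An observation that is not hidden thus has $|S|>\lambda$, or else $\mathcal B$ occurs.

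Let $\mathcal H$ be generated by $x'=(x_2,\ldots,x_p)$, by $\theta$, and by the covariates of the other observations. Then $\mathcal B\in\mathcal H$. Write $\beta=(\beta_1,\beta')$, and let $\bar x_1$ be as in Section A.5. Since $W\le1+2x_1^2+2(x'^\top\beta')^2/r^2$, the product of $W$ and the conditional density of $x_1$ is at most

$$\overline W=C\{1+\bar x_1^2+(x'^\top\beta')^2/r^2\},\qquad\text{and}\qquad E\overline W^2\le C.$$

Because $\partial S/\partial x_1\ge0.9$, a change of variables gives $E[W\varphi(S)\mid\mathcal H]\le C\overline W\int\varphi$ for every $\varphi\ge0$. We also have

$$\int\log(1+r^2/t^2)\,dt=2\pi r,\qquad\int_{|t|>\lambda}\log(1+r^2/t^2)\,dt\le2r^2/\lambda.$$

Use these facts in (12), with the Cauchy–Schwarz inequality for the term involving $\mathcal B$. We obtain

$$\mathrm{KL}(P_\beta\|Q)\le CN\Big\{\lambda J(r/\lambda)+\frac{r^2}\lambda+r\sqrt{P(\mathcal B)}\Big\}\le CNr\Big\{\frac1{\log(e\lambda/r)}+\frac r\lambda+N^{-\nu/2}\Big\}.$$

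Since $\lambda/r\ge N^{\nu/2}$, this is at most $CNr/\log N=Cc_3p$, with $C$ independent of $c_3$. Choose $c_3$ so that $Cc_3\le1/2$, and apply (F3). An estimator may ignore the side information, and the supremum over $g$ is at least the average over $g_\theta$. As $\log N\ge\log(N/p)$, the theorem follows. ∎
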